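# On local estimating equations with one bandwidth per curve: stability, limit laws and a half-derivative rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claeskens and Aerts (2000) proposed backfitting equations that fit each curve of a multiparameter model by local polynomials with its own bandwidth. They stated that each curve then has the bias of a one-curve smoother. We show that this is false in general, and we derive the actual behaviour of the estimators. We assume smooth estimating functions, one covariate, Hölder smoothness above 1/2, and nonrandom bandwidths in a polynomial range. For a periodic covariate, the linearized equations are stable for all bandwidth ratios if and only if certain determinants built from the Jacobian and the kernels are positive. On an interval we also need a condition at the endpoints. Under these conditions we obtain the limit law, and we show that a single fit gives every curve its own optimal rate if each curve, except the smoothest, has an equivalent kernel whose order exceeds its smoothness by at least one half. For parametric response models whose inverse Jacobian has no zero entry, this rule is also necessary.

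*Keywords:* Backfitting, Estimating equations, Local polynomial estimators, Multiparameter models, Oracle property, P-matrix.

## 1 Introduction

When several parameters of a response distribution vary with a covariate, the resulting curves need not be equally smooth. Local estimating equations with a common bandwidth (Aerts and Claeskens, 1997; Carroll, Ruppert and Welsh, 1998) cannot respect such differences. The natural remedy is to smooth one curve at a time, with its own bandwidth, while the others stay at their current values. This is the backfitting scheme of Hastie and Tibshirani (1993) for varying coefficients. With a spatial covariate it underlies multiscale geographically weighted regression (Fotheringham, Yang and Kang, 2017).

Claeskens and Aerts (2000) formulated the scheme for general estimating functions, and asked whether each curve is estimated as well as in a one-curve problem. Their Theorem 2 says that the bias of a curve involves only that curve and its bandwidth. The proof discards the derivatives of one curve's equation with respect to the fitted values of another, because each is of order $1/(nh)$. A window contains about $nh$ such values, however, and their total effect is of order one.

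The theory for additive models (Opsomer and Ruppert, 1997; Mammen, Linton and Nielsen, 1999; Yu, Park and Mammen, 2008) does not fill the gap. There the components have different covariates and are coupled through compact integral operators. Curves that share a covariate are coupled through multiplication by a matrix, which acts at every frequency. Existence and convergence results are available for symmetric smoothers in least squares (Buja, Hastie and Tibshirani, 1989), and for two Nadaraya–Watson smoothers in an additive model (Xia, 2009). Unequal smoothness has been handled by other estimators: two-step fits with an undersmoothed first step (Fan and Zhang, 1999; Cheng, Zhang and Chen, 2009), and componentwise smoothing of transformed responses (Chiang, Rice and Wu, 2001). We know of no valid asymptotic theory for the backfitting equations themselves when the parameters are not orthogonal.

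We give such a theory for any fixed number of curves and for nonlinear estimating functions whose Jacobian need not be symmetric. The covariate is univariate, the curves have smoothness above 1/2, and the bandwidths are nonrandom and lie in a polynomial range.

Section 3 treats stability. On a circle it is equivalent to a determinant condition, which can fail although the Jacobian is invertible. On an interval this condition remains necessary, and it is sufficient together with an endpoint condition.

Section 4 gives the bias and the limit law, and then answers the question above. Bias leaks from rough curves into smooth ones. It leaves the optimal rates intact if the kernel order for each rough curve exceeds the smoothness of that curve by one half. For fully coupled parametric response models nothing less will do. When the margin exceeds one half and the curves have distinct smoothness, each estimator behaves like a one-curve smoother, but with a new kernel that we identify.

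Some ingredients have precedents. Leakage of bias into a *parametric* component is well known (Rice, 1986; Van Keilegom and Carroll, 2007). An extra half order of the kernel appears in work on plug-in properties of density estimators (Bickel and Ritov, 2003; Giné and Nickl, 2008). Negative kernel eigenvalues are known to harm iterated smoothers (Cornillon, Hengartner and Matzner-Løber, 2014), and conditions on principal minors occur in decentralized control (Grosdidier, Morari and Holt, 1985). Our proofs use Gelfand's form of Wiener's lemma, an identity from Anselone (1971), and the exponential weights of Combes and Thomas (1973).

## 2 Examples

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate has density $f$ on $\mathcal X$, which is either the circle $\mathbb R/\mathbb Z$ or the interval $[0,1]$. The curves $\theta=(\theta_1,\dots,\theta_\kappa)^T$ satisfy $E[\psi\{Y;\theta(X)\}\mid X]=0$, where $\psi=(\psi_1,\dots,\psi_\kappa)^T$ is known and $Y$ may contain $X$. Put
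$$J(x)=-E[\partial_t\psi\{Y;\theta(X)\}\mid X=x],\qquad \Sigma(x)=E[\psi\psi^T\{Y;\theta(X)\}\mid X=x].$$
Let $D$ be the diagonal part of $J$. The *coupling matrix* is $C=D^{-1}J-I$. For two curves we write $r=C_{12}C_{21}$.

**Example 1: Regression with several curves.** For the mean and variance of a normal response, $C=0$. For the two means of a bivariate normal response with unit variances and known correlation $\rho$, the score has $C_{12}=C_{21}=-\rho$. For a varying coefficient regression on a vector $V$, least squares gives $J(x)=E(VV^T\mid X=x)$.

**Example 2: Likelihood models for counts.** In multinomial and beta-binomial models, $J=\Sigma$ is the Fisher information. It is symmetric and positive definite, but usually not diagonal.

**Example 3: Equations without a likelihood.** Two-stage equations for a mean and an association parameter have a triangular $J$. A varying coefficient model with instruments $W$ has $J(x)=E(WV^T\mid X=x)$, and then $r$ can be any real number.

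## 3 The backfitting equations

Curve $k$ has degree $p_k\ge0$ and bandwidth $h_k$. Let $z_k(u)=(1,u,\dots,u^{p_k})^T$, $K_h(u)=K(u/h)/h$ and
$$q_k(x,y)=K_{h_k}(y-x)\,z_k\{(y-x)/h_k\}.$$
We seek bounded functions $\beta_k:\mathcal X\to\mathbb R^{p_k+1}$, with first coordinates $\hat\theta_k$, such that for all $k$ and $x$
$$\sum_{i=1}^n q_k(x,X_i)\,\psi_k\Big\{Y_i;\hat\theta_1(X_i),\dots,z_k\Big(\frac{X_i-x}{h_k}\Big)^T\beta_k(x),\dots,\hat\theta_\kappa(X_i)\Big\}=0. \tag{1}$$
The polynomial occupies the $k$th position. Up to a scaling of the coefficients, these are equations (4) of Claeskens and Aerts (2000).

Let $C^s$ be the Hölder class of functions with $\lceil s\rceil-1$ bounded derivatives, the last being Hölder of exponent $s-\lceil s\rceil+1$. We assume the following throughout.

**(A1)** $\theta_k\in C^{s_k}$ with $1/2<s_k\le p_k+1$. The functions $f$ and $J$ are Hölder with exponent $\gamma\in(1/2,1]$. Both $f$ and the $|J_{kk}|$ are bounded away from zero, and $\Sigma$ is continuous.

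**(A2)** Within a fixed distance of $\theta(X)$, $\psi(Y;t)$ is twice continuously differentiable in $t$. There it is bounded, with these derivatives, by a variable $M$ such that $\sup_xE(M^j\mid X=x)<\infty$ for all $j$.

**(A3)** $K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $K'$ has bounded variation.

Bandwidths are called *admissible* if, for some $\eta>0$,
$$n^{-1/2+\eta}\le h_k\le n^{-1/(4s_k)-\eta}\qquad(k=1,\dots,\kappa).$$
The one-curve optimal orders $h_k^*=n^{-1/(2s_k+1)}$ are admissible. We write $\bar h=\max h_k$, $\underline h=\min h_k$, and $\|\cdot\|$ for the supremum norm. The constants implied by $\lesssim$ do not depend on $n$ or the bandwidths.

The equivalent kernel of curve $k$ is
$$K_k^*(u)=z_k(0)^T\Big(\int z_kz_k^TK\Big)^{-1}z_k(u)K(u).$$
It is symmetric, and its *order* $\nu_k$ is the smallest even integer larger than $p_k$. Its moments of orders $1,\dots,\nu_k-1$ vanish. The moment $m_k=\int u^{\nu_k}K_k^*$ does not, since $-m_k$ is the value at zero of an even orthogonal polynomial, whose zeros are simple. Let $\tau_k(\omega)=\int K_k^*(u)\cos(\omega u)\,du$.

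With $w_k=fJ_{kk}$, define
$$N_k(x)=\int_{\mathcal X} q_k(x,y)z_k\{(y-x)/h_k\}^Tw_k(y)\,dy,\qquad S_k(x,y)=z_k(0)^TN_k(x)^{-1}q_k(x,y)w_k(y).$$
The integral operator $S_k$ is the population local polynomial smoother. At a distance of at least $h_k$ from the endpoints,
$$|S_k(x,y)-K^*_{k,h_k}(y-x)|\lesssim h_k^\gamma K_{h_k}(y-x). \tag{2}$$
The one-curve bias and noise are
$$b_k=S_k\theta_k-\theta_k,\qquad \xi_k(x)=\frac1n\sum_i S_k(x,X_i)\frac{\psi_k\{Y_i;\theta(X_i)\}}{w_k(X_i)}.$$
Since $S_k$ reproduces polynomials of degree $p_k$, we have $\|b_k\|\lesssim h_k^{s_k}$. With $S=\operatorname{diag}(S_k)$, the linearization of (1) is the operator
$$A=I+SC.$$
The argument of Claeskens and Aerts (2000) leaves out the term $SC$.

### 3.1 Stability

Let $\mathcal T$ be the set of diagonal matrices $T$ whose $k$th entry $t_k$ lies in the closure of the range of $\tau_k$. This is a box that contains $[0,1]^\kappa$. Our main condition is

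**(P)** $\det\{I+TC(x)\}\ne0$ for all $T\in\mathcal T$ and $x\in\mathcal X$.

The determinant is affine in each $t_k$ and equals one at $T=0$. So (P) says that it is positive at the $2^\kappa$ vertices of the box.

For the interval, let $\Lambda_k$ be the supremum over $0\le c\le1$ of the $L^1$ norm of the equivalent kernel computed from $K1_{[-c,1]}$. The endpoint condition, which is void on the circle, is

**(E)** At $x=0$ and $x=1$, the matrix $(\Lambda_k|C_{kl}(x)|)_{k,l}$ has spectral radius less than one.

**Theorem 1.** *(a) Under (P) and (E), the operator $A$ is invertible on bounded functions and $\|A^{-1}\|\lesssim1$ for all sufficiently small bandwidths, whatever their ratios.*

*(b) If (P) fails, there is no such bound.*

**Proof.** (a) We first freeze the coefficients. On the real line let $A_x=I+S^\circ C(x)$, where $S^\circ$ is diagonal and its $k$th entry is convolution with $K^*_{k,h_k}$.

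Let $\mathcal M$ be the commutative Banach algebra of finite complex measures on $\mathbb R^\kappa$. Let $\lambda_k\in\mathcal M$ have density $K_k^*$ on the $k$th coordinate axis. The measures with a density on that axis form a copy of $L^1(\mathbb R)$. Hence every character of $\mathcal M$ maps $\lambda_k$ to $0$ or to some $\tau_k(\omega)$. By (P), no character annihilates $\det\{I+\operatorname{diag}(\lambda_k)C(x)\}$. By Gelfand's theorem and Cramer's rule, the matrix $I+\operatorname{diag}(\lambda_k)C(x)$ is invertible over $\mathcal M$. Continuity and compactness bound its inverse uniformly in $x$.

Now take image measures under $u\mapsto\sum h_ku_k$. This is an algebra homomorphism that does not increase norms, and it maps $\lambda_k$ to $K^*_{k,h_k}$. Therefore $A_x^{-1}$ is convolution with a matrix of measures whose total variations are bounded uniformly in $x$ and in all bandwidths.

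Next take a finite smooth partition of unity $(\chi_j)$ with supports of small diameter $d$. Suppose the support of $\chi_j$ avoids the endpoints and contains $x_j$. By (2),
$$\|(A-A_{x_j})\chi_jv\|\lesssim(d^\gamma+\bar h^\gamma)\|\chi_jv\|.$$
So $\|\chi_jv\|\lesssim\|A\chi_jv\|$ when $d$ and $\bar h$ are small. If instead the support contains an endpoint $x_j$, then $u=\chi_jv$ satisfies
$$\|u_k\|\le\|Au\|+\sum_l\{\Lambda_k|C_{kl}(x_j)|+O(d^\gamma+\bar h^\gamma)\}\|u_l\|,$$
and (E) gives the same conclusion.

Fix $d$. The commutator of $A$ with $\chi_j$ has norm $O(\bar h)$. Summing over $j$ yields $\|v\|\lesssim\|Av\|+\bar h\|v\|$, so $A$ is bounded below for small $\bar h$. Since $SC$ is compact for fixed bandwidths, $A$ is invertible.

(b) Given $\delta>0$, continuity provides an interior point $x$, numbers $\omega_k\in(0,\infty)$ and a unit vector $a$ with $|\{I+\operatorname{diag}(\tau_k(\omega_k))C(x)\}a|<\delta$. Take $h_k=\omega_k/\omega$ and $v(y)=\chi(y)\cos\{\omega(y-x)\}a$, where $\chi$ is a narrow smooth bump with maximum $\chi(x)=1$. Then $\|v\|=1$, whereas $\|Av\|\le2\delta$ for large $\omega$. □

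**Corollary 1.** *Condition (P) implies that $D^{-1}J(x)$ is a P-matrix, that is, all its principal minors are positive. Now let all $p_k\le1$, and put $\alpha=-\inf_\omega\int K(u)\cos(\omega u)\,du\ge0$.*

*(a) If $\alpha=0$, then (P) holds if and only if $D^{-1}J(x)$ is a P-matrix for every $x$.*

*(b) If $J$ is symmetric and positive definite, then (P) holds if and only if the largest eigenvalue of $Q=D^{-1/2}JD^{-1/2}$ satisfies $\alpha(\lambda_{\max}-1)<1$ for every $x$.*

**Proof.** At the vertices of $[0,1]^\kappa$ the determinants are the principal minors of $D^{-1}J$. For $p_k\le1$ the box is $[-\alpha,1]^\kappa$. This proves the first assertion and (a).

In (b), necessity follows by taking $T=tI$ with $-\alpha\le t\le0$. For sufficiency, consider the vertex with $t_k=1$ on a set $R$ and $t_k=-\alpha$ elsewhere. Its determinant is $\det Q_{RR}\,\det\{(1+\alpha)I-\alpha Q'\}$, where $Q'$ is the Schur complement of $Q_{RR}$. The eigenvalues of $Q'$ are at most $\lambda_{\max}$, so this is positive. □

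**Remark 1.** The triangular kernel has $\alpha=0$, so with $p_k\le1$ it satisfies (P) in every regular likelihood model. The Epanechnikov kernel has $\alpha\approx0.086$. Since $\lambda_{\max}$ can be anywhere in $[1,\kappa)$, it satisfies (P) in every such model with at most twelve curves, but not in every one with thirteen. For two curves with $p_k\le1$, (P) reads $-1/\alpha<r<1$. Exchanging the two equations replaces $r$ by $1/r$, so it matters which equation is assigned to which curve. A triangular $J$ always satisfies (P) and (E).

### 3.2 Existence and computation

Let $\bar\beta_k(x)=N_k(x)^{-1}\int q_k(x,y)w_k(y)\theta_k(y)\,dy$ be the population local fit. Its first coordinate is $\theta_k+b_k$.

**Theorem 2.** *(a) Assume (P), (E) and admissible bandwidths. With probability tending to one, (1) has exactly one solution $\hat\beta$ with $\|\hat\beta-\bar\beta\|\le n^{-1/8}$. It satisfies*
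$$\|\hat\theta-\theta-A^{-1}(b+\xi)\|=o_P(n^{-1/2}).$$

*(b) Let $\mathcal X$ be the circle and $f=1$. Let $\theta$, $J$ and $\Sigma$ be constant, with $\Sigma$ nonsingular. Suppose that $\det(I+TC)<0$ for some $T\in\mathcal T$. Then there are $\omega_k>0$ with the following property. For any admissible bandwidths $h_k=\omega_k/(2\pi j_n)$ with integer $j_n$, and any $\zeta>0$, the probability that (1) has a solution with $\|\beta-\bar\beta\|\le n^{-1/4-\zeta}$ tends to zero.*

Part (b) applies, for example, to local linear fits with bandwidths of order $n^{-1/5}$, where one expects errors of about $n^{-2/5}$.

**Proof.** Put $\varepsilon=\sum_k\{h_k^{s_k}+(nh_k)^{-1/2}\}$, so that $\varepsilon\lesssim n^{-1/4-\eta/2}$. The symbol $Z_n$ denotes random factors, free of $\beta$, that are $O_P(n^\zeta)$ for every $\zeta>0$. Let $\psi_{ki}$ and $-J_{kli}$ be the values of $\psi_k$ and $\partial_l\psi_k$ at $(Y_i;\theta(X_i))$.

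By (A2), $\max_iM_i\le Z_n$. Every interval of length $2h_k$ contains at most $Z_nnh_k$ design points. Let $\mathbb G$ be the centred version of the measure $n^{-1}\sum\psi_{ki}\delta_{X_i}$ or $n^{-1}\sum J_{kli}\delta_{X_i}$. Truncation, Bernstein's inequality and a polynomial grid give $|\mathbb G(\mathcal I)|\le Z_n(h/n)^{1/2}$ for all intervals $\mathcal I$ of length at most $2h$, where $h$ is any of the bandwidths. Integrating by parts, for all such intervals and all $v$ of bounded variation,
$$\Big|\int_{\mathcal I}v\,d\mathbb G\Big|\le Z_n(h/n)^{1/2}\{\sup\nolimits_{\mathcal I}|v|+\mathrm{TV}_{\mathcal I}(v)\}. \tag{3}$$

Write $\Delta=\beta-\bar\beta$, and let $\Delta_l^0$ be the first coordinate of $\Delta_l$. Define
$$(\hat L\Delta)_k(x)=N_k(x)^{-1}\frac1n\sum_iq_k(x,X_i)\sum_{l\ne k}J_{kli}\Delta_l^0(X_i).$$
Let $L$ be the expectation of $\hat L$. Both act only on first coordinates. Put
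$$Y^*_k(x)=N_k(x)^{-1}n^{-1}\sum_iq_k(x,X_i)\psi_{ki}-(Lb)_k(x).$$

We expand (1) around $\theta(X_i)$. The $k$th argument is displaced by $z_k^T\Delta_k(x)+\{z_k^T\bar\beta_k(x)-\theta_k(X_i)\}$, and the $l$th by $\Delta_l^0(X_i)+b_l(X_i)$. The parts not involving $\Delta$ are nonrandom functions of $(x,X_i)$ of size $O(\varepsilon)$. By Bernstein's inequality and a grid in $x$, their contribution to the linear term is within $Z_n\varepsilon^2$ of its expectation. For the $k$th argument that expectation is zero, by the definition of $\bar\beta_k$. By (3), the coefficient of $\Delta_k(x)$ is within $Z_n\varepsilon$ of $N_k(x)$. So on the ball $\|\Delta\|\le n^{-1/8}$, system (1) is equivalent to
$$\Delta+\hat L\Delta=Y^*+\mathcal Q(\Delta),\qquad\|\mathcal Q(\Delta)\|\le Z_n(\varepsilon+\|\Delta\|)^2, \tag{4}$$
where $\mathcal Q$ has Lipschitz constant at most $Z_nn^{-1/8}$.

Let $\|v\|_*=\|v\|+\underline h\operatorname{Lip}(v)$. Then
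$$\|Y^*\|_*\le Z_n\varepsilon,\qquad\|\hat Lv\|_*\le Z_n\|v\|,\qquad\|(\hat L-L)v\|\le Z_n\varepsilon\|v\|_*. \tag{5}$$
The first bound follows from (3), applied to $q_k$ and its derivative in $x$. The second follows from the Lipschitz property of $K$ and the bound on window counts. For the third, cut a window into $O(h_k/\underline h)$ pieces of length at most $\underline h$. By (3) each piece contributes at most $Z_n(\underline h/n)^{1/2}h_k^{-1}\|v\|_*$, and the total is $Z_n(n\underline h)^{-1/2}\|v\|_*$.

Substitute $\Delta=Y^*-\hat L\Delta+\mathcal Q(\Delta)$ into $(\hat L-L)\Delta$ and use (5). Every solution in the ball then satisfies $\|(I+L)\Delta-Y^*\|\le Z_n(\varepsilon+\|\Delta\|)^2$. In first coordinates this reads
$$\|A(\hat\theta-\theta)-b-\xi\|\le Z_n(\varepsilon+\|\Delta\|)^2. \tag{6}$$
We have not used (P) or (E) so far.

(a) On first coordinates $I+L$ acts as $A$, so Theorem 1 gives $\|(I+L)^{-1}\|\lesssim1$. We use the identity
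$$\{I-(I+L)^{-1}\hat L\}(I+\hat L)=I-(I+L)^{-1}(\hat L-L)\hat L.$$
By (5) the last term has norm at most $Z_n\varepsilon$. As $\hat L$ has finite rank, $I+\hat L$ is invertible with probability tending to one, and its inverse has norm at most $Z_n$. Thus $\Delta\mapsto(I+\hat L)^{-1}\{Y^*+\mathcal Q(\Delta)\}$ is a contraction of the ball. Its fixed point has $\|\Delta\|\le Z_n\varepsilon$. Since $Z_n\varepsilon^2=o_P(n^{-1/2})$, (6) proves (a).

(b) The function $\det\{I+\operatorname{diag}(\tau_k(\omega_k))C\}$ is continuous on $(0,\infty)^\kappa$. It takes a negative value and tends to one as all $\omega_k\to\infty$, so it has a zero. Let $T$ be the corresponding matrix, and choose $a\neq0$ with $a^T(I+TC)=0$. Then $Ta\ne0$.

Here $b=0$, and each $S_k$ is a convolution. Integrate $a^T\{A(\hat\theta-\theta)-\xi\}$ against $\cos(2\pi j_nx)$. The first term vanishes. If a solution as described exists, (6) therefore forces
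$$n^{-1}\sum_i\cos(2\pi j_nX_i)\,a^TTD^{-1}\psi(Y_i;\theta)=o_P(n^{-1/2}).$$
But $n^{1/2}$ times the left side has a nondegenerate normal limit. □

A *sweep* of the backfitting algorithm solves the equations for $k=1,\dots,\kappa$ in turn, with the other curves held fixed. At each step we take the root within $n^{-1/8}$ of $\bar\beta_k$. Let $C_L$ and $C_U$ be the lower and upper triangular parts of $C$.

**Theorem 3.** *Assume (E) and admissible bandwidths. Suppose that (P) holds for $C_L+\lambda C_U$ for all complex $|\lambda|\le1$. Then there is $\varrho<1$ such that, with probability tending to one, the following holds for every start within $n^{-1/5}$ of $\bar\beta$. All steps are well defined, and after $j$ sweeps the distance to $\hat\beta$ is at most $\varrho^j$.*

**Proof.** By compactness, (P) and (E) hold for $C_L+\lambda C_U$ on a disc $|\lambda|\le1+\delta$. The proofs of Theorems 1(a) and 2(a) allow complex matrices. Splitting $\hat L$ in the same way as $C$, they give $\|(I+\hat L_L+\lambda\hat L_U)^{-1}\|\le Z_n$ uniformly on that disc. Put $F=-(I+\hat L_L)^{-1}\hat L_U$. Then $\|(I-\lambda F)^{-1}\|\le Z_n$ on the disc, and Cauchy's formula gives $\|F^j\|\le Z_n(1+\delta)^{-j}$.

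The operator $\hat L$ has no diagonal blocks. So by (4), each step is a contraction problem as long as the other curves are within $n^{-1/6}$ of $\bar\beta$. Within a sweep the distance to $\hat\beta$ grows by a factor of at most $Z_n$. The errors $E_j$ after $j$ sweeps therefore satisfy
$$\|E_{j+1}-FE_j\|\le Z_nn^{-1/8}\|E_j\|.$$
Induction and the discrete Gronwall inequality give $\|E_j\|\le Z_nn^{-1/5}(1+\delta/2)^{-j}$. This also keeps all iterates within $n^{-1/6}$ of $\bar\beta$. □

**Remark 2.** The determinant condition of Theorem 3 holds for triangular $J$. For two curves with $p_k\le1$ it means $|r|<1$. It also holds in regular likelihood models with $p_k\le1$ and $\alpha=0$, by the usual Gauss–Seidel argument. Indeed, delete the coordinates with $t_k=0$, and let $Q_L$ be the strictly lower part of $Q$. A null vector $v$ would give $a+c+\lambda\bar c=0$, where $a=v^*T^{-1}v$ and $c=v^*Q_Lv$. This is impossible, because $|a+c|^2-|c|^2=a(a+2\operatorname{Re}c)\ge a\,v^*Qv>0$.

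## 4 Properties of the estimated curves

From here on we assume (P), (E) and admissible bandwidths, and $x$ is a fixed interior point. Theorem 2(a), and the decomposition and part (a) of Theorem 4 below, allow the distribution to vary with $n$. For this the constants in (A1)–(A2) and the margins in (P) and (E) must stay fixed.

### 4.1 Bias and variance

We first move to the real line. Take a closed interval $U$ centred at $x$ in the interior of $\mathcal X$. Continue $w_k$ and $C$ from $U$ by constants, and extend $\theta$ with bounded Hölder norms. Define $S$, $A$ and $b$ on $\mathbb R$ by the same formulas as before, and define $\xi$ from the observations in $U$. A superscript $T$ on an operator denotes its transpose.

**Lemma 1.** *For small $\bar h$, the operators on the line have the following properties.*

*(a) $A$ and $A^T$ have uniformly bounded inverses on $L^1$, $L^2$ and $L^\infty$.*

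*(b) For some $c>0$ and all bounded $v$,*
$$|A^{-1}v(x)|\lesssim\sup_ye^{-c|y-x|/\bar h}|v(y)|,\qquad|A^{-1}v(x)-A_x^{-1}v(x)|\lesssim\bar h^\gamma\|v\|.$$

*(c) Let $\Gamma$ solve $(I+S^TC^T)\Gamma=e_kS_k(x,\cdot)$. Then*
$$(A^{-1}v)_k(x)=v_k(x)-\int\Gamma^TCv. \tag{7}$$
*Moreover, $\|\Gamma\|_q\lesssim h_k^{1/q-1}$ for $q=1,2,\infty$, and $\|\Gamma(\cdot+t)-\Gamma\|_1\lesssim(|t|/h_k)^\gamma$.*

**Proof.** (a) The frozen inverses are convolutions with bounded measures. The partition argument of Theorem 1 therefore bounds $A$ and $A^T$ from below in each norm. Finitely many pieces suffice, since the coefficients are constant outside $U$. Duality gives invertibility.

(b) Let $g(y)=e^{-c|y-x|/\bar h}$. The kernels of $S$ have range $\bar h$, so $\|A(gu)-gAu\|\lesssim c\|gu\|$. For small $c$, part (a) gives $\|gu\|\lesssim\|gAu\|$, which is the first bound. For the second, write $A^{-1}-A_x^{-1}=A^{-1}(A_x-A)A_x^{-1}$. Then apply the first bound, using $|(A_x-A)u(y)|\lesssim(|y-x|+\bar h)^\gamma\|u\|$.

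(c) We have $(I+S^TC^T)^{-1}=I-S^T(A^T)^{-1}C^T$, which gives the norm bounds. If $u=A^{-1}v$, then
$$v_k(x)-u_k(x)=\int S_k(x,\cdot)(Cu)_k=\int\Gamma^T(I+CS)Cu=\int\Gamma^TCv.$$

The coefficients $w_l$, $N_l$ and $C$ are $\gamma$-Hölder uniformly in the bandwidths. So translation by $t$ commutes with $I+S^TC^T$, and hence with its inverse, up to an operator of norm $O(|t|^\gamma)$ on $L^1$. Translation changes $S_k(x,\cdot)$ by $O\{(|t|/h_k)^\gamma\}$ in $L^1$. The last assertion follows. □

Thus the weights of curve $k$ vary only on the scale $h_k$, however small the other bandwidths are. The next lemma turns this into cancellation of bias.

**Lemma 2.** *Let $K^*$ be an equivalent kernel of order $\nu$. Let $\vartheta$ range over a bounded subset of $C^s(\mathbb R)$, where $1/2<s\le\nu$, and put $b^\circ=K^*_h*\vartheta-\vartheta$.*

*(a) Suppose that $h\le H\le1$, $\|g\|_1\lesssim1$ and $\|g(\cdot+t)-g\|_1\lesssim(|t|/H)^\gamma$. If $0\le\mu<\gamma$ and $\mu\le\nu-s$, then $|\int gb^\circ|\lesssim h^s(h/H)^\mu$.*

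*(b) For any equivalent kernel $\tilde K$ and any $h'\le h$, $\|\tilde K_{h'}*b^\circ-b^\circ\|\lesssim h^s(h'/h)^{1/2}$.*

**Proof.** Take a Littlewood–Paley decomposition $\vartheta=\sum_{j\ge0}\vartheta^{[j]}$, with $\|\vartheta^{[j]}\|\lesssim2^{-js}$. The spectrum of $\vartheta^{[j]}$ lies in $|\omega|\le2^{j+1}$, and also in $|\omega|\ge2^{j-1}$ if $j\ge1$. By Taylor's formula and Bernstein's inequality for band-limited functions, the corresponding pieces of $b^\circ$ satisfy
$$\|b^{[j]}\|\lesssim2^{-js}\min(1,2^jh)^\nu.$$

(a) The case $\mu=0$ follows from $\|b^\circ\|\lesssim h^s$. Let $\mu>0$. For $j\ge1$, the piece $b^{[j]}$ is reproduced by convolution with a Schwartz function of width $2^{-j}$ and integral zero. That convolution reduces the $L^1$ norm of $g$ to $O\{(2^jH)^{-\gamma}\}$. Hence
$$\Big|\int gb^\circ\Big|\lesssim\sum_jh^{s+\mu}2^{j\mu}\min\{1,(2^jH)^{-\gamma}\}\lesssim h^{s+\mu}H^{-\mu}.$$

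(b) The norm is at most a constant times $\sum_j(2^jh')^{1/2}\min(h^s,2^{-js})$. Since $s>1/2$, this has the stated order. □

**Theorem 4.** *We have*
$$\hat\theta_k(x)-\theta_k(x)=B_k+U_k+o_P(n^{-1/2}),$$
*where $B_k=(A^{-1}b)_k(x)$ is nonrandom, and $U_k$ has mean zero and variance $O\{1/(nh_k)\}$.*

*(a) For any $\mu_l\in[0,\gamma)$ with $\mu_l\le\nu_l-s_l$,*
$$|B_k|\lesssim\sum_lh_l^{s_l}\min(1,h_l/h_k)^{\mu_l}.$$

*(b) If all $p_l$ are odd and each $\theta_l$ has $p_l+1$ continuous derivatives, then*
$$B_k=\sum_l[J(x)^{-1}]_{kl}\,J_{ll}(x)\,m_lh_l^{p_l+1}\frac{\theta_l^{(p_l+1)}(x)}{(p_l+1)!}+o\Big(\sum_lh_l^{p_l+1}\Big).$$

*(c) Suppose that $h_l/h_k\to c_l\in[0,\infty]$ for every $l$, and that $\Sigma(x)$ is nonsingular. Put $T(\omega)=\operatorname{diag}\{\tau_l(c_l\omega)\}$, with $\tau_l(\infty)=0$. With $J$, $D$ and $\Sigma$ evaluated at $x$, put $G(\omega)=\{D+T(\omega)(J-D)\}^{-1}T(\omega)$. Then $(nh_k)^{1/2}U_k$ converges in distribution to $N(0,\sigma_k^2)$, where*
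$$\sigma_k^2=\frac1{2\pi f(x)}\int[G(\omega)\Sigma G(\omega)^T]_{kk}\,d\omega>0.$$

**Proof.** Let $u$ be the linear term of Theorem 2(a) on $U$, and zero elsewhere. On the line, $Au-b-\xi$ vanishes on the middle half of $U$ and is at most $Z_n$ elsewhere. By Lemma 1(b), $u(x)$ differs from $A^{-1}(b+\xi)(x)$ by a term that is exponentially small in $1/\bar h$. Equation (7) and the definition of $\Gamma$ give
$$U_k:=(A^{-1}\xi)_k(x)=\frac1n\sum_{X_i\in U}\Gamma(X_i)^T\{fD\}(X_i)^{-1}\psi\{Y_i;\theta(X_i)\}.$$
Its variance is $O(\|\Gamma\|_2^2/n)=O\{1/(nh_k)\}$.

(a) Both kernels in (2) reproduce polynomials of degree $p_l$. Therefore
$$b_l=K^*_{l,h_l}*\theta_l-\theta_l+O(h_l^{s_l+\gamma}). \tag{8}$$
If $h_l\ge h_k$, bound the contribution of $b_l$ by $\|A^{-1}\|\,\|b_l\|$. If $h_l<h_k$, use (7), (8) and Lemma 2(a), with $g=(C^T\Gamma)_l$ and $H=h_k$. This $g$ has the required modulus by Lemma 1(c).

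(b) For $|y-x|\le\bar h^{1/2}$ we have $b_l(y)=h_l^{p_l+1}\{m_l\theta_l^{(p_l+1)}(x)/(p_l+1)!+o(1)\}$. By Lemma 1(b) we may replace $b$ by this constant vector, and $A$ by $A_x$. On constants, $A_x^{-1}$ acts as $(I+C)^{-1}=J^{-1}D$.

(c) Change variables to $y=x+h_ku$. By (2) and dominated convergence, $S^T$ converges strongly on $L^2$ to the Fourier multiplier $T(\omega)$. Also $C$ converges strongly to $C(x)$, and $h_kS_k(x,x+h_k\cdot)\to K_k^*$ in $L^2$. The inverses are uniformly bounded, so $h_k\Gamma(x+h_k\cdot)$ converges in $L^2$. The Fourier transform of its limit is the $k$th row of $(I+TC)^{-1}T=GD$.

Plancherel's identity now gives $nh_k\operatorname{Var}U_k\to\sigma_k^2$. The $k$th row of $G=T\{D+(J-D)T\}^{-1}$ is nonzero wherever $\tau_k(\omega)\ne0$, so $\sigma_k^2>0$. Lyapunov's condition follows from $\|\Gamma\|_3^3\lesssim h_k^{-2}$. □

**Remark 3.** Consider the bivariate normal model of Example 1 on $[0,1]$. Take $f=1$, $\theta_1=0$, $\theta_2(x)=x^2$, local linear fits and $h_1=h_2=h=n^{-1/5}$. Conditions (P) and (E) hold if $|\rho|<1/\Lambda_1$. Since (1) is linear, the conditional mean of $\hat\theta$ given the design is the estimator computed from noise-free responses, to which Theorems 2(a) and 4(b) apply. Uniformly on compact subsets of $(0,1)$, the conditional bias of $\hat\theta_1$ is
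$$\frac{\rho}{1-\rho^2}\,h^2\int u^2K(u)\,du+o_P(h^2).$$
Theorem 2 of Claeskens and Aerts (2000) would make it $O_P(h^3)$. That theorem is therefore false for these $\rho\neq0$.

### 4.2 Optimal rates for all curves at once

Consider a parametric response model, in which the law of $Y$ given $X=y$ is determined by $\theta(y)$. Then $J=\mathcal J(\theta)$ and $\Sigma=\mathcal S(\theta)$. We assume that $\mathcal J$ and $\mathcal S$ are continuous and that $\mathcal S$ is nonsingular. Fix a parameter value $\theta^0$ and a radius $\delta>0$, and let
$$\mathcal H=\{\theta:\|\theta_k-\theta^0_k\|_{C^{s_k}}\le\delta\text{ for all }k\}.$$
Suppose that (A1), (A2), (P) and (E) hold uniformly over $\mathcal H$. We call the bandwidths *rate-optimal* if, for every $k$ and every sequence of curves in $\mathcal H$,
$$\hat\theta_k(x)-\theta_k(x)=O_P\big(n^{-s_k/(2s_k+1)}\big).$$
This is the minimax rate for curve $k$ when the other curves are known.

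**Theorem 5.** *(a) Suppose that*
$$\nu_l\ge s_l+\tfrac12\quad\text{for every } l \text{ with } s_l<\max_ks_k. \tag{9}$$
*Then bandwidths $h_k\asymp h_k^*$ are rate-optimal. These rates also hold for any fixed distribution that satisfies (A1), (A2), (P) and (E).*

*(b) Suppose that $s_l<s_k$ and $\nu_l<s_l+\frac12$. Put $R=\{j:s_j\le s_k\}$, and suppose that $[\{\mathcal J(\theta^0)_{RR}\}^{-1}]_{kl}\ne0$. Then no admissible bandwidths are rate-optimal. If all $h_j\asymp h_j^*$, there is a sequence in $\mathcal H$ along which $|B_k|\gtrsim h_l^{\nu_l}h_k^{s_l-\nu_l}$.*

*In particular, if $\mathcal J(\theta^0)^{-1}$ has no zero entry, then rate-optimal admissible bandwidths exist if and only if (9) holds.*

**Proof.** (a) With these bandwidths $h_l^{s_l}\asymp(nh_l)^{-1/2}$. For $s_l<s_k$ take $\mu_l=1/2$ in Theorem 4(a). The $l$th term is then of order
$$(nh_l)^{-1/2}(h_l/h_k)^{1/2}=(nh_k)^{-1/2}.$$
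For $s_l\ge s_k$ take $\mu_l=0$. The term is then $O(h_l^{s_l})=O(h_k^{s_k})$.

(b) We use the curves
$$\theta(y)=\theta^0+c\,\omega^{-s_j}\cos\{\omega(y-x)\}\,e_j,\qquad\omega\to\infty.$$
They belong to $\mathcal H$ for a small fixed $c>0$. On the circle we round $\omega$ to a multiple of $2\pi$. Put $T_\omega=\operatorname{diag}\{\tau_i(h_i\omega)\}$. By (8) and Lemma 1(b), for every $i$,
$$B_i=c\,\omega^{-s_j}\{\tau_j(h_j\omega)-1\}\Big([\{I+T_\omega C(x)\}^{-1}]_{ij}+o(1)\Big)+O(h_j^{s_j+\gamma}). \tag{10}$$

Suppose that the bandwidths are rate-optimal. For the constant curves $\theta^0$ we have $b=0$. Applying Theorem 4(c) along subsequences on which all bandwidth ratios converge, we find that $h_j\gtrsim h_j^*$ for every $j$. Hence $U_j$ has at most the optimal order, and so must $B_j$.

Now take $i=j$ in (10), with $\omega=\omega_0/h_j$ and $\tau_j(\omega_0)\ne1$. A diagonal entry of $(I+TC)^{-1}$ is a ratio of two determinants of the kind in (P), the numerator having $t_j=0$. It is therefore bounded away from zero. Thus $|B_j|\gtrsim h_j^{s_j}$, and we conclude that $h_j\asymp h_j^*$ for every $j$.

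For such bandwidths take $i=k$, $j=l$ and $\omega=\omega_0/h_k$, with a small fixed $\omega_0>0$. The entries of $T_\omega$ are within $O(\omega_0^2)$ of one on $R$, and they tend to zero outside $R$. The matrix entry in (10) is therefore close to $[(J_{RR})^{-1}]_{kl}J_{ll}$, which is bounded away from zero. Since $m_l\neq0$, we also have $|\tau_l(h_l\omega)-1|\asymp(h_l/h_k)^{\nu_l}$. The remainder in (10) is negligible because $\nu_l-s_l<\gamma$. Hence
$$|B_k|\gtrsim h_l^{\nu_l}h_k^{s_l-\nu_l}\asymp(nh_k)^{-1/2}(h_k/h_l)^{s_l+1/2-\nu_l}.$$
The last factor tends to infinity, which contradicts rate-optimality.

For the final assertion, apply (b) with $k$ a smoothest curve. □

**Remark 4.** Rule (9) fails exactly when a curve other than a smoothest one has odd degree $p_l$ and $s_l>p_l+1/2$. This includes the customary choice, a local linear fit for a twice differentiable curve. With $h_l\asymp n^{-1/5}$, a coupled curve then inherits a bias of order $n^{-2/5}$, however smooth it is. Even degrees always satisfy the rule. So a local quadratic fit of the rougher curve removes the problem without undersmoothing, provided (P) and (E) hold for it.

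With a little more than half an order to spare, the other curves disappear from the leading bias.

**Theorem 6.** *Let the $s_k$ be distinct, let (9) hold with strict inequalities, and let $h_k\asymp h_k^*$. Suppose that $\Sigma(x)$ is nonsingular. For a given $k$ put $R=\{l:s_l\le s_k\}$. With all matrices evaluated at $x$, put*
$$v_k=J_{kk}[J_{RR}^{-1}]_{kk},\qquad V_k=[J_{RR}^{-1}\Sigma_{RR}J_{RR}^{-T}]_{kk}.$$
*Let $H_k$ be the integrable kernel with Fourier transform*
$$\frac{\tau_k(\omega)}{\tau_k(\omega)+v_k\{1-\tau_k(\omega)\}}. \tag{11}$$
*Then*
$$(nh_k)^{1/2}\big\{\hat\theta_k(x)-(H_{k,h_k}*\theta_k)(x)\big\}\ \xrightarrow{d}\ N\Big(0,\ \frac{V_k}{f(x)}\int H_k^2\Big).$$

**Proof.** In Theorem 4(c), $T(\omega)$ has entries one on $R\setminus\{k\}$, $t=\tau_k(\omega)$ at $k$, and zero outside $R$. For $t\ne0$,
$$G_{RR}=\{J_{RR}+(t^{-1}-1)J_{kk}e_ke_k^T\}^{-1},$$
and the other entries of $G$ vanish. By the Sherman–Morrison formula, the $k$th row of $G_{RR}$ is that of $J_{RR}^{-1}$ multiplied by (11). The denominator of (11) is a ratio of determinants from (P), so it is bounded away from zero. By Wiener's lemma $H_k$ is integrable. This gives the variance.

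We turn to the bias. The proof of Theorem 4(a) shows that each $b_l$ with $l\ne k$ contributes $o\{(nh_k)^{-1/2}\}$. For rougher curves this follows by taking $\mu_l>1/2$, and for smoother ones from $h_l^{s_l}=o(h_k^{s_k})$. Put $b^\circ=K^*_{k,h_k}*\theta_k-\theta_k$. By (8) and Lemma 1(b), it remains to compute $A_x^{-1}e_kb^\circ$ up to $o(h_k^{s_k})$.

By Wiener's lemma, $\{I+T(\omega)C(x)\}^{-1}e_k$ is the Fourier transform of a vector $\Phi$ of finite measures. Let $u=\Phi_{h_k}*b^\circ$, where $\Phi_{h_k}$ is $\Phi$ dilated by $h_k$. Every coordinate of $C(x)u$ has the form $K^*_{k,h_k}*\vartheta-\vartheta$, with $\vartheta$ bounded in $C^{s_k}$. The $l$th coordinate of $A_xu-e_kb^\circ$ equals

- zero, if $l=k$;
- $(S_l^\circ-I)\{C(x)u\}_l$, if $s_l<s_k$;
- $S_l^\circ\{C(x)u\}_l$, if $s_l>s_k$.

The second expression is $o(h_k^{s_k})$ by Lemma 2(b). In the third case curve $k$ is not the smoothest, so $\nu_k>s_k$. Lemma 2(a), with $H=h_l$, then gives $o(h_k^{s_k})$ as well. As $A_x^{-1}$ is bounded, $B_k=u_k(x)+o(h_k^{s_k})$.

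Finally, $[(I+TC)^{-1}]_{kk}=v_k/\{t+v_k(1-t)\}$. Multiplying by $t-1$ gives (11) minus one. Hence $u_k=H_{k,h_k}*\theta_k-\theta_k$. □

**Remark 5.** For the roughest curve $v_k=1$, $H_k=K_k^*$ and $V_k=\Sigma_{kk}/J_{kk}^2$. It is estimated exactly as if all other curves were known. In general, smoother curves act as known and rougher curves as nuisance parameters. In a likelihood model $v_k\ge1$ is a variance inflation factor. If moreover $|\tau_k|\le1$, then (11) equals
$$v_k^{-1}\sum_{j\ge1}(1-v_k^{-1})^{j-1}\tau_k(\omega)^j.$$
Backfitting thus replaces the kernel by a geometric mixture of its convolution powers.

**Remark 6.** Suppose that $\mathcal J$ is known, invertible and twice continuously differentiable, and let $\mathcal D$ be its diagonal part, with nonzero entries. For a Lipschitz function $a$ with values in $[0,1]$, replace $\psi(Y;t)$ by
$$[\{1-a(X)\}\mathcal J(t)+a(X)\mathcal D(t)]\,\mathcal J(t)^{-1}\psi(Y;t).$$
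This replaces $C$ by $(1-a)C$, which preserves (P). Taking $a=1$ at the endpoints and $a=0$ outside thin boundary strips secures (E), and leaves the limits above unchanged away from the strips.

Taking $a\equiv1$ gives $A=I$, so that (P), (E) and (9) are not needed. The asymptotic bias and variance are then those announced by Claeskens and Aerts (2000). The price is that every curve, including the roughest, has the variance factor $[J^{-1}\Sigma J^{-T}]_{kk}$.

## 5 Discussion

Giving each curve its own bandwidth does not by itself separate the curves. Two further conditions decide whether it works. The first is algebraic: an invertible Jacobian is not enough, because different bandwidths activate different subsystems at different frequencies. The second concerns smoothness: in a fully coupled model the rougher curves need half an order of the kernel in reserve. When both hold, along with (E) on an interval, one backfitted solution attains all the one-curve rates.

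Several matters remain open. Condition (E) is only sufficient, and we do not know the exact stability criterion at an endpoint. Theorem 3 gives local convergence only. We have not treated multivariate covariates, additive structure within a parameter, smoothness of 1/2 or less, or data-driven bandwidths. Theorem 4(b) and formula (11) show that plug-in rules made for a single curve will in general have the wrong constants here, and they supply the expressions that a corrected rule would have to estimate.
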